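\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\hcalV}{\hat{\mathcal{V}}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\barR}{\bar{R}}
\newcommand{\vf}{\mathrm{vf}}
\newcommand{\fv}{\mathrm{fv}}
\allowdisplaybreaks

\begin{document}
\title{The Worst-Case Compression Rate of Variable-to-Fixed Length Lossy Source Coding for Sources with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare variable-to-fixed (VF) and fixed-to-variable (FV) length codes for stationary ergodic sources on finite alphabets. The distortion measure has a zero in every row, a non-trivial distortion level $D$ must be met with probability one, and one dictionary serves all phrases. Let the FV code have $M$ codewords and the VF code $M^\kappa$. For $D>0$, the worst-case ratio of their first-order rates, over sources that may depend on $M$, is exactly $\kappa/(\kappa-1)$. It is approached by Markov sources of order $O(\ln M)$ and is infinite for codes of equal size. For $D=0$ and $\kappa>1$, the ratio is $\min\{2,\kappa/(\kappa-1)\}$. For codes of equal size that must accept every input, it is $4/3$ when $D=0$ and lies in $[4/3,4]$ when $D>0$. For a fixed source with logarithmic FV redundancy, the VF second-order term at mean phrase length $N$ is $O(\sqrt{N\ln N})$. A binary source with Hamming distortion attains this order for infinitely many $N$.
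\end{abstract}

\section{Introduction}
We study how much can be lost by compressing a source with memory into indices of a fixed length. Lossless variable-to-fixed (VF) length codes originate with Tunstall~\cite{Tunstall}, and their redundancy for memoryless sources is well understood~\cite{Drmota}. Tjalkens and Willems~\cite{TW} and Savari and Gallager~\cite{SG} treated Markov sources. Ziv~\cite{Ziv} compared VF codes with fixed-to-variable (FV) length codes having equally many codewords, and showed that the former can exploit the memory of a Markov source to compress better. Merhav and Neuhoff~\cite{MN} found another advantage in the large deviations regime. In lossy compression, Iri~\cite{Iri} constructed universal VF codes for memoryless sources.

More is known about lossy FV codes. Let $L^*_\fv(n)$ be the least expected length needed to describe $n$ symbols within distortion $D$. For finite memoryless sources and interior distortion levels,
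\begin{equation}\label{eq:logred}
L^*_\fv(n)=nR(D)+O(\ln n).
\end{equation}
Zhang, Yang and Wei~\cite{ZYW} proved this under regularity conditions, and Fan~\cite{Fan} determined the coefficient of $\ln n$. Kostina, Polyanskiy and Verd\'u~\cite{KPV} allowed a positive excess-distortion probability. Truong and Tan~\cite{TT} formulated lossy VF coding through stopping times. They argued that for memoryless sources the two families have the same first-order rate, with an achievability remainder $O(\sqrt{N\ln N})$ at mean phrase length $N$. Prompted by Ziv's result, they asked whether the first-order limits differ for Markov sources.

This paper answers that question at zero excess-distortion probability. For a fixed ergodic source, a concatenation argument shows that VF codes attain $R(D)$. This fails to be uniform in the source once the Markov order is comparable to the logarithm of the codebook size. We determine the worst case exactly, for every distortion measure with a zero in each row. When $D>0$, a VF code can be worse than an FV code of the same size by an arbitrarily large factor. To come within a factor $\gamma>1$ of an FV code with $M$ codewords, it needs $M^{\gamma/(\gamma-1)+o(1)}$ codewords in the worst case. When $D=0$, any exponent above one guarantees a factor of two. We also show that the remainder $O(\sqrt{N\ln N})$ is achievable for every stationary ergodic source satisfying~\eqref{eq:logred}, and that its order cannot be improved in this class. We know of no earlier lower bounds of either kind.

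\section{Problem Setting}
Let $\{V_i\}_{i\in\bbZ}$ be a stationary ergodic source on a finite set $\calV$, and let $\hcalV$ be a finite reproduction alphabet. We write $V_J$ for the restriction of the source to an interval $J$. A word $z\in\hcalV^t$ \emph{matches} $v\in\calV^t$ if $\sum_{i=1}^t d(v_i,z_i)\le tD$. The distortion measure $d:\calV\times\hcalV\to[0,\infty)$ and the level $D\ge0$ satisfy:
\begin{itemize}
\item (A1) $\min_{\hat v}d(v,\hat v)=0$ for every $v\in\calV$.
\item (A2) $\barR:=\max_P R(P,D)>0$, where $R(P,D)$ is the rate-distortion function of the memoryless source $P$.
\end{itemize}
For example, Hamming distortion qualifies whenever $0\le D<1-1/|\calV|$.

\begin{definition}
An \emph{FV code with $M$ codewords} consists of a blocklength $n$, a map $\phi:\calV^n\to\hcalV^n$ with at most $M$ values, and a binary prefix code with non-empty words for these values. The word $\phi(V^n)$ must match $V^n$ almost surely. With $\ell$ the length function in nats, the rate is $\bbE[\ell(\phi(V^n))]/n$.
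\end{definition}

\begin{definition}
A \emph{VF code with $M\ge2$ codewords} consists of
\begin{itemize}
\item a dictionary of at most $M$ words over $\hcalV$;
\item an almost surely finite stopping time $\tau\ge1$ of the filtration $\{\sigma(V^t)\}_{t\ge1}$;
\item a map from $V^\tau$ to a dictionary word that matches $V^\tau$ almost surely.
\end{itemize}
By stationarity, the code works almost surely from every starting point, so repeated use parses $V_1,V_2,\ldots$ into phrases. If $C_T$ phrases are completed by time $T$, the \emph{mean phrase length} and the \emph{rate} are
\begin{equation}\label{eq:rate}
\bar\tau:=\Big(\limsup_{T\to\infty}\frac{\bbE[C_T]}{T}\Big)^{-1}\qquad\text{and}\qquad\frac{\ln M}{\bar\tau}.
\end{equation}
\end{definition}
A code of either kind is \emph{complete} if it stops and produces a match on every input, including inputs of probability zero.

For memoryless sources $\bar\tau=\bbE[\tau]$, which is the quantity used in~\cite{TT}. For sources with memory, \eqref{eq:rate} counts the nats actually sent per symbol. The model of~\cite{TT} also reveals $\tau$ to the decoder. Remark~\ref{rmk:models} shows that our main lower bound depends on neither difference.

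We take the excess-distortion probability $\varepsilon$ to be zero because a constraint on $\bbE[\tau]$ alone degenerates when $\varepsilon>0$. To see this, fix a word of length $k$ whose probability lies in $(0,\varepsilon]$. Describe every other word of length $k$ at zero distortion, and after the exceptional word wait long enough to make $\bbE[\tau]\in[N,N+1]$. This takes at most $|\calV|^k$ codewords for all $N\ge k$. Hence the formula $(1-\varepsilon)R(D)$ of~\cite{TT} needs a further restriction on $\tau$. We do not use that formula.

Let $R_\fv(M)$ and $R_\vf(M)$ be the infima of the rates of codes with $M$ codewords, the first being taken over all blocklengths. For $\kappa\ge1$, define
\begin{equation}
\Gamma(\kappa):=\inf\Big\{\gamma:\ \limsup_{M\to\infty}\ \sup_{\text{sources}}\big[R_\vf(\lfloor M^\kappa\rfloor)-\gamma R_\fv(M)\big]\le0\Big\},
\end{equation}
with $\inf\emptyset=\infty$. Define $\Gamma_{\rm c}(\kappa)$ in the same way with both codes required to be complete.

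For a fixed source, let $M^*_\vf(N)$ be the least $M$ for which some VF code has $\bar\tau\ge N$. Put $R(D):=\lim_n L^*_\fv(n)/n$. The limit exists by subadditivity and is the rate-distortion function of the source (see, e.g.,~\cite{OS}).

\section{Main Results}
\begin{theorem}\label{thm:main}
Under (A1) and (A2),
\begin{equation}
\Gamma(\kappa)=\begin{cases}\dfrac{\kappa}{\kappa-1}&\text{if }D>0\text{ and }\kappa\ge1,\\[2ex]
\min\Big\{2,\dfrac{\kappa}{\kappa-1}\Big\}&\text{if }D=0\text{ and }\kappa>1,\end{cases}
\end{equation}
where $1/0=\infty$. Moreover, let $D>0$ and $\gamma<\kappa/(\kappa-1)$. Then there is a $\rho>0$ such that, for every large $M$, some stationary ergodic Markov source of order $O(\ln M)$ satisfies
\begin{equation}\label{eq:allsizes}
R_\fv(M)\le\rho\qquad\text{and}\qquad R_\vf(M')\ge\gamma\rho\quad\text{for all }2\le M'\le M^\kappa.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:complete}
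Under (A1) and (A2), for every $\kappa\ge1$,
\begin{equation}
\frac{\kappa}{\kappa-1/4}\le\Gamma_{\rm c}(\kappa)\le\frac{\kappa}{\kappa-3/4}.
\end{equation}
The first inequality is an equality when $D=0$.
\end{theorem}

\begin{theorem}\label{thm:fixed}
Let $0\le\alpha<1$ and assume (A1). If a stationary ergodic source satisfies
\begin{equation}\label{eq:hyp}
L^*_\fv(n)=nR(D)+O(n^\alpha\ln n),
\end{equation}
then
\begin{equation}\label{eq:second}
\ln M^*_\vf(N)\le NR(D)+O\big((N\ln N)^{1/(2-\alpha)}\big).
\end{equation}
For binary Hamming distortion and each $D\in[0,1/2)$, there is a stationary ergodic source that satisfies~\eqref{eq:hyp} and
\begin{equation}\label{eq:secondlow}
\limsup_{N\to\infty}\frac{\ln M^*_\vf(N)-NR(D)}{(N\ln N)^{1/(2-\alpha)}}>0.
\end{equation}
\end{theorem}
\begin{IEEEproof}[Proof of Theorems~\ref{thm:main}--\ref{thm:fixed}]
Section~\ref{sec:ach} establishes the upper bounds. The lower bounds are Lemmas~\ref{lem:lossy}, \ref{lem:copy} and~\ref{lem:fixed}.
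\end{IEEEproof}

We add a few comments.
\begin{itemize}
\item The jump at $D=0$ has the following cause. When $D=0$, every prefix of a match is a match. When $D>0$, a prefix can exceed its distortion allowance, and only later symbols restore the balance. An FV encoder sees those symbols before it acts. A VF encoder must decide to continue without seeing them, so it has to keep part of its index in reserve. Theorem~\ref{thm:main} says that this reserve can be as large as $\ln M$.
\item The lower bounds in Theorems~\ref{thm:main} and~\ref{thm:complete} all use Markov sources of order $O(\ln M)$ that vary with $M$. They do not conflict with the advantage that VF codes have on other sources~\cite{Ziv}. The source in Theorem~\ref{thm:fixed} is fixed, and we do not claim that it is Markov.
\item The infinite ratio requires forbidden words. If every word has positive probability, every FV code is complete, and Theorem~\ref{thm:complete} bounds the loss by a factor of four.
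\item At $\kappa=1$ and $D=0$, Theorem~\ref{thm:complete} covers the classical comparison of a complete parsing tree with a Huffman code of the same size. The worst-case ratio is exactly $4/3$.
\item Statement~\eqref{eq:allsizes} covers all smaller dictionaries. The other lower bounds on $\Gamma$ and $\Gamma_{\rm c}$ concern the prescribed size $\lfloor M^\kappa\rfloor$, and a smaller dictionary can do better on those examples. The exact value of $\Gamma_{\rm c}$ for $D>0$ is left open.
\end{itemize}

\section{Achievability}\label{sec:ach}
From now on $B:=\ln M$. We use two standard properties of $\barR$. First, the type covering lemma~\cite[Ch.~9]{CK}, applied to every type, gives sets $\calC_t\subset\hcalV^t$ of size at most $e^{t\barR+o(t)}$ that contain a match for every word in $\calV^t$. The second property is the dual of the first.

\begin{lemma}\label{lem:weight}
There are a distribution $P$ on $\calV$ and a function $w:\calV\times\hcalV\to[0,\infty)$ such that
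\begin{equation}\label{eq:weight}
\sum_v P(v)w(v,\hat v)\le e^{-\barR}\quad\text{for all }\hat v,
\end{equation}
and $w(v,z):=\prod_i w(v_i,z_i)\ge1$ whenever $z$ matches $v$. Consequently, every complete FV code with $M$ codewords has $n\barR\le B$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:weight}.\end{IEEEproof}

Our first VF code stops only at block boundaries.

\begin{lemma}\label{lem:concat}
Given an FV code with $M$ codewords and rate $\rho$, and any $b>0$, there is a VF code with at most $2e^bM$ codewords and $\bar\tau\ge b/\rho$.
\end{lemma}
\begin{IEEEproof}
Read blocks until the sum of their prefix-code lengths exceeds $b$. All blocks but the last are specified by a binary string of at most $b$ nats, and there are fewer than $2e^b$ such strings. The last block has at most $M$ reproductions. Each completed phrase uses more than $b$ nats of the prefix code, so $b\,\bbE[C_T]\le T\rho$.
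\end{IEEEproof}

For $\kappa>1$, take $b=(\kappa-1)B-\ln4$. Since $R_\fv(M)\le\ln(2|\hcalV|)$ for all sources once $M\ge|\hcalV|$, we obtain $\Gamma(\kappa)\le\kappa/(\kappa-1)$. Taking instead $b=NL^*_\fv(n)/n$ gives
\begin{equation}
\ln M^*_\vf(N)\le\frac Nn L^*_\fv(n)+n\ln|\hcalV|+\ln2 .
\end{equation}
With $n=\lceil(N\ln N)^{1/(2-\alpha)}\rceil$, this yields~\eqref{eq:second}. Even without~\eqref{eq:hyp}, it yields $\ln M^*_\vf(N)\le NR(D)+o(N)$.

The second code can stop inside a block. It uses a threshold rule, as do the codes in~\cite{Drmota,Iri}. The argument for the factor two is the usual analysis of next-fit bin packing~\cite{Johnson}.

\begin{lemma}\label{lem:greedy}
If $D=0$ and $\kappa>1$, then $\Gamma(\kappa)\le2$. For $\kappa\ge1$ we have $\Gamma_{\rm c}(\kappa)\le\kappa/(\kappa-\omega)$, where $\omega=1/4$ if $D=0$ and $\omega=3/4$ otherwise.
\end{lemma}
\begin{IEEEproof}
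Fix an FV code with $M$ codewords, blocklength $n$ and rate $\rho$. If $n>B^2$, its codebook with $\tau=n$ is a VF code of rate at most $\kappa/B$. So assume $n\le B^2$. Define three kinds of \emph{pieces}:
\begin{itemize}
\item a \emph{raw} piece is a word of some $\calC_t$, and has price $t\barR$;
\item a \emph{run} is a concatenation of values of $\phi$, and its price is the sum of their lengths $\ell$;
\item a \emph{fragment} is a subword of a value $y$ of $\phi$, and has price $\min\{\ell(y),B\}$.
\end{itemize}
For $x\le\kappa B+1$, the numbers of such pieces of price at most $x$ are bounded by $e^{x+o(B)}$, $2e^x$ and $n^2e^x$, respectively. Let $\calD$ consist of the concatenations of at most three pieces with total price at most $b$, including the empty word. Rounding the prices up to integers shows that $|\calD|\le e^{b+o(B)}$. We may therefore choose $b=\kappa B-o(B)$, independently of the FV code, so that $|\calD||\hcalV|\le\lfloor M^\kappa\rfloor$.

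The encoder stops at the first $t$ for which $V^t$ has no match in $\calD$. It sends a match of $V^{t-1}$ from $\calD$, followed by a letter at distortion zero from $V_t$. This code is complete. Every match of a completed phrase by at most three pieces has price greater than $b$.

Suppose that $D=0$ and $\kappa>1$, so that $b\ge B$ for large $M$. Divide time into blocks of length $n$. A completed phrase cannot lie within one block, because a single fragment would match it. Each block therefore meets at most two completed phrases. Every phrase is matched by a fragment, a run and a fragment taken from the blocks it meets. Summing the prices gives $b\,\bbE[C_T]\le2(T+n)\rho$, which proves $\Gamma(\kappa)\le2$.

Now suppose that the FV code is complete, so that $n\barR\le B$. Place the block boundaries at $\theta+n\bbZ$, with $\theta$ uniform on $\{0,\ldots,n-1\}$ and independent of the source. The $C_T+1$ phrase boundaries split some blocks into parts. In each split block we describe one part by a fragment and the others by raw pieces. Let $x_1,x_2,\ldots\in\{1,\ldots,n-1\}$ be the offsets of the phrase boundaries in that block.
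\begin{itemize}
\item If $D=0$, use the fragment on a part containing the midpoint. The raw length is at most $\sum_i\min\{x_i,n-x_i\}$.
\item In general, the block's reproduction matches at least one of the parts, and we use the fragment there. The raw length is at most $\sum_i\max\{x_i,n-x_i\}$. This is clear for one boundary, and for two or more the sum is at least $n$.
\end{itemize}
Each offset is uniform modulo $n$. A phrase boundary thus contributes raw length at most $\omega n$ on average. Every phrase is again matched by at most three pieces, so
\begin{equation}
b\,\bbE[C_T]\le(T+2n)\rho+(\bbE[C_T]+1)\,\omega B .
\end{equation}
The VF rate is at most $\rho\kappa B/(b-\omega B)$, as required.
\end{IEEEproof}

\section{Converse}\label{sec:conv}
Each lower bound exhibits disjoint intervals, called \emph{barriers}, in which phrases are forced to end. Let $K_I$ be the number of phrases that meet an interval $I\subset\bbN$. For disjoint barriers in $[1,T]$ we have $C_T\ge\sum_I(K_I-1)$. The following lemma does not use stationarity, and we apply it conditionally on the random shifts in our constructions.

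\begin{lemma}\label{lem:barrier}
Let $\calE$ be an event of positive probability that is independent of $(V_1,\ldots,V_{\max I})$. Summing over intervals $J$, put
\begin{equation}
S(I):=\sum_{J\supseteq I}\max_z\bbP(z\text{ matches }V_J\mid\calE).
\end{equation}
Then every VF code with $M'$ codewords satisfies $\bbP(K_I\ln M'\le x)\le2e^xS(I)$ for all $x>0$.
\end{lemma}
\begin{IEEEproof}
Phrases end at stopping times, so $K_I$ is a function of $V_1,\ldots,V_{\max I}$. Conditioning on $\calE$ does not change its law. The phrases that meet $I$ form an interval $J\supseteq I$, which is matched by a concatenation of $K_I$ dictionary words. There are at most $2e^x$ concatenations of at most $x/\ln M'$ words. The union bound over these and over $J$ proves the claim.
\end{IEEEproof}

\subsection{A Family of Markov Sources}
We build the sources from short random words. Each has a label that reproduces it, and a better reproduction is unlikely to be guessed even when the label is known.

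\begin{lemma}\label{lem:slots}
For every $\xi>0$ there are an integer $m$, a set $\calU\subset\hcalV^m$ of at most $e^{m(\barR+\xi)}$ labels, a distribution $\pi$ on $\calU$, and distributions $W_u$ on $\calV^m$ with the following properties. The label $u$ matches every word in the support of $W_u$, and for all $u\in\calU$ and $z\in\hcalV^m$,
\begin{equation}\label{eq:slots}
\bbE_{W_u}[w(X,z)]\le e^{m\xi},\qquad\sum_{u'}\pi(u')\,\bbE_{W_{u'}}[w(X,z)]\le e^{-m(\barR-\xi)}.
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:slots}.\end{IEEEproof}

Fix two letters $0,1\in\calV$, which exist by (A1) and (A2). Divide time into \emph{slots} of length $m$. A slot that \emph{carries} $u$ is filled from $W_u$, independently of everything else given the labels. We use three components.
\begin{itemize}
\item An \emph{idle} slot carries a fixed label.
\item A \emph{packet of size $x$ and multiplicity $r$} is formed from a list of $\lfloor xB/(m\barR)\rfloor$ independent labels with law $\pi$. Consecutive slots carry $r$ copies of this list, one copy after another.
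\item A \emph{refund} is a fixed stretch of slots. An independent coin decides whether it is \emph{paid}, in which case all its symbols are $0$. Otherwise its slots are idle.
\end{itemize}
A \emph{cycle} is an arrangement of idle slots and boundedly many independent packets and refunds, of total length $L=\Theta(B)$.

In each cycle we overwrite $O(\sqrt L)$ symbols by a synchronization pattern, in the manner of~\cite{Gilbert}. With $\sigma=\lceil\sqrt L\rceil$, positions $1,\ldots,\sigma$ are set to $1$. Positions $\sigma+1$ and $L$, and all multiples of $\sigma$ beyond $\sigma$, are set to $0$. The source is a concatenation of independent cycles, shifted uniformly modulo $L$. It is stationary and ergodic. A run of $\sigma$ ones occurs only at the start of a cycle, so any $2L$ consecutive symbols reveal the shift. The source is therefore Markov of order at most $2L$.

Let $w_*\ge1$ be the largest single-letter value of $w$. It does not depend on $\xi$.

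\begin{lemma}\label{lem:match}
Condition on the shift and on all the coins. Suppose that an interval $J$ meets at most $q$ cycles and contains $F$ symbols of paid refunds. Suppose also that it contains at least $r$ whole copies from each of some packets whose sizes sum to $s$. Then for every $z$,
\begin{equation}\label{eq:match}
\bbP(z\text{ matches }V_J)\le\exp\Big(-sB+q\big(\xi L+o(B)\big)+\frac Fr\ln w_*\Big),
\end{equation}
where the $o(B)$ term is uniform in $J$, $r$ and $z$.
\end{lemma}
\begin{IEEEproof}
The probability is at most $\bbE[w(V_J,z)^{1/r}]$. Call a slot \emph{intact} if it lies in $J$, carries a label and has no overwritten symbol. At most $F+O(q\sqrt L)$ symbols of $J$ lie outside intact slots, and each contributes a factor of at most $w_*^{1/r}$.

At least $sB/(m\barR)-O(q\sqrt L)$ of the independent labels occupy $r$ or more intact slots. Select $r$ such slots for each of them. Given all the labels, every unselected intact slot contributes at most $e^{m\xi}$, by~\eqref{eq:slots} and Jensen's inequality. The selected groups are independent of one another. For a group $X_1,\ldots,X_r$, the inequality of arithmetic and geometric means gives
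\begin{equation}
\bbE\Big[\prod_{i=1}^rw(X_i,z_i)^{1/r}\Big]\le\frac1r\sum_{i=1}^r\bbE[w(X_i,z_i)]\le e^{-m(\barR-\xi)}.
\end{equation}
Multiplying these bounds and using $|J|\le qL$ gives~\eqref{eq:match}.
\end{IEEEproof}

All our FV codes for these sources have the same form. The description of a window of $n$ symbols begins with a header of $O(\ln B)$ nats. It lists the position modulo $L$, the relevant coins, and zero-distortion reproductions of the incomplete slots at the two ends. It is followed by a set of packet labels that the header specifies, at $m(\barR+\xi)$ nats per label. Slots are reproduced by their labels, and overwritten symbols and paid refunds are reproduced at zero distortion. These descriptions are prefix-free. The encoder picks the shortest description whose word matches the window, so it need not know the shift.

\subsection{First-Order Bounds}
The next source contains frequent \emph{decoys}. A decoy is expensive to describe, but an FV encoder can usually ignore it because a refund follows. A VF encoder that reads a decoy must be able to describe it, since the refund may not be paid. Successive decoys grow in multiplicity, which prevents earlier refunds from compensating for later decoys.

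\begin{lemma}\label{lem:lossy}
If $D>0$, $\kappa\ge1$ and $\gamma<\kappa/(\kappa-1)$, then sources satisfying~\eqref{eq:allsizes} exist. In particular, $\Gamma(\kappa)\ge\kappa/(\kappa-1)$.
\end{lemma}
\begin{IEEEproof}
Fix $0<\delta\le1/8$ and put
\begin{equation}
H_0:=\lceil\kappa/\delta\rceil+1,\qquad H:=H_0^3,\qquad c_0:=\lceil\max d/D\rceil .
\end{equation}
Choose an integer $A\ge2$ with $2c_0\ln w_*/(A\barR)\le\delta/20$. A cycle consists of $H_0$ \emph{quiet} epochs, which together form a \emph{quiet stretch}, and then $H$ \emph{active} epochs numbered $1,\ldots,H$.
\begin{itemize}
\item Every epoch begins with a \emph{payload}, a packet of size $\delta$ and multiplicity $A^{H+1}$.
\item In active epoch $j$, the payload is followed by a decoy, a packet of size $1-2\delta$ and multiplicity $A^j$.
\item Each decoy is followed by a refund that is $c_0$ times as long and is paid with probability $1-\delta^2$.
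\end{itemize}
These components form the \emph{head} of the epoch. Take $n=\lceil c_1B\rceil$, with $c_1$ so large that every head has length at most $\delta^2n$ whatever the value of $m$. Pad each epoch with idle slots to a common length $G\in[2n,2n+m)$, so that $L=(H_0+H)G$. The limit of $L/B$ does not depend on $m$. We can therefore choose $\xi\le\delta\barR/2$ last, so that $\xi L\le\delta B/20$ for large $B$.

\emph{The FV rate.} A window of length $n$ meets at most one head. If it meets one, we send the labels of the payload. We also send those of the decoy, unless the window contains the whole head and the refund is paid. In that case the decoy is reproduced by a fixed word, and the choice of $c_0$ ensures that the window is still matched. The number of descriptions is at most $\exp((1-\delta)(1+\delta/2)B+o(B))\le M$.

Among the $G$ window positions per epoch, at most $(1+\delta^2)n$ meet the head. At most $2\delta^2n$ meet it without containing it, and at most $n$ contain it. Hence
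\begin{equation}\label{eq:fvlossy}
R_\fv(M)\le\big(\delta(1+\delta^2)+3\delta^2\big)\Big(1+\frac\delta2\Big)\frac BG+o(1)=(1+O(\delta))\frac{\delta B}{G}.
\end{equation}

\emph{The barriers.} For $1\le k\le j\le H$, let $I$ extend from the start of active epoch $j-k+1$ to the end of decoy $j$ in the same cycle. Its $k$ payloads and its last decoy have total size $s:=k\delta+1-2\delta$. Let $\calE$ be the event that refunds $j,\ldots,H$ of this cycle are all unpaid. Given the shift, $\calE$ is independent of the source up to the end of $I$. Consider an interval $J\supseteq I$.

Suppose first that $J$ contains no whole quiet stretch. Then it meets at most two cycles, and there are at most $4L^2$ such intervals. On $\calE$, its paid refunds belong to active epochs $i<j$ of the cycle of $I$, so $F\le2c_0A^{j-1}B/\barR$. Lemma~\ref{lem:match} with $r=A^j$ bounds the probability of a match by $e^{-(s-\delta/4)B}$ for large $B$.

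Suppose next that $J$ contains exactly $q\ge1$ whole quiet stretches. Then $|J|\le(q+2)L$, it meets at most $q+3$ cycles, and there are at most $(q+2)^2L^2$ such intervals. The quiet payloads in $J$ have total size at least $q(\kappa+\delta)$. Each cycle has at most $2c_0A^HB/\barR$ refund symbols. Whatever the coins, Lemma~\ref{lem:match} with $r=A^{H+1}$ gives
\begin{equation}\label{eq:long}
\bbP(z\text{ matches }V_J)\le e^{-q(\kappa+\delta)B+(q+3)\delta B/8}\le e^{-q(\kappa+\delta/2)B}.
\end{equation}
Summing over $J$ and applying Lemma~\ref{lem:barrier}, we find that for large $B$ every VF code satisfies
\begin{equation}\label{eq:blocked}
\bbP(K_I\ln M'\le xB)\le e^{-\delta B/4}\qquad\text{whenever }0<x\le\min\{s-\delta,\kappa\}.
\end{equation}

\emph{The VF rate.} Write $\ln M'=bB$, where $0<b\le\kappa$. If $b\ge1/2$, let $k$ be the least positive integer with $s-\delta\ge b$. Then $k\delta\le(b-1)^++4\delta$ and $k\le H_0$. Each cycle holds $\lfloor H/k\rfloor$ disjoint barriers. By~\eqref{eq:blocked} with $x=b$, each has $K_I\ge2$ with probability $1-o(1)$. Therefore
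\begin{equation}\label{eq:vflossy}
R_\vf(M')\ge(1-O(\delta))\frac{bB}{kG}\ge(1-O(\delta))\min\Big\{\frac1{8\delta},\frac{\kappa}{\kappa-1+4\delta}\Big\}\frac{\delta B}{G}.
\end{equation}
The last step uses that $b/(b-1+4\delta)$ decreases for $b\ge1$.

If $b<1/2$, take $k=1$ and $x=1-2\delta$. With probability $1-o(1)$, the barrier in any given active epoch has $(K_I-1)\ln M'\ge(1/2-2\delta)B\ge B/4$. So $R_\vf(M')\ge(1-O(\delta))B/(4G)$, and the final bound in~\eqref{eq:vflossy} holds again.

Finally, $B/G$ tends to a positive constant. Comparing~\eqref{eq:fvlossy} with~\eqref{eq:vflossy} for sufficiently small $\delta$ gives~\eqref{eq:allsizes}.
\end{IEEEproof}

The remaining first-order bounds need no refunds. They rest on the fact that a repeated packet is paid for twice when its copies fall into different phrases.

\begin{lemma}\label{lem:copy}
For $D\ge0$ and $\kappa\ge1$, we have $\Gamma(\kappa)\ge\min\{2,\kappa/(\kappa-1)\}$ and $\Gamma_{\rm c}(\kappa)\ge\kappa/(\kappa-1/4)$.
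\end{lemma}
\begin{IEEEproof}
Fix $0<\delta\le1/8$. The parameters $c\le\kappa/2$ and $n=\Theta(B)$ are specified below. A cycle contains one packet of size $c$ and multiplicity two. It also contains boundedly many packets of multiplicity one, each of size at most $1/2$, with total size $\kappa+\delta-2c$. Every packet is followed by $\lceil n/m\rceil$ idle slots. Choose $\xi\le\delta\barR/2$ so that $\xi L\le\delta B/10$ for large $B$.

The barriers are the intervals between the midpoints of successive double packets. Let $J$ contain exactly $q\ge1$ whole barriers. It meets at most $q+3$ cycles and contains one copy from each of some packets of total size $q(\kappa+\delta-c)+c\ge\kappa+q\delta$. Lemma~\ref{lem:match} with $r=1$ bounds the probability of a match by $e^{-(\kappa+q\delta/2)B}$. By Lemma~\ref{lem:barrier} with $\calE$ the sure event, each barrier has $K_I\ge2$ with probability $1-o(1)$. Thus
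\begin{equation}\label{eq:vfcopy}
R_\vf(\lfloor M^\kappa\rfloor)\ge(\kappa-o(1))B/L .
\end{equation}

The FV code sends, once each, the labels of the packet slots that lie in the window. A label of multiplicity one is needed at no more than $n$ window positions. A label of the double packet is needed at no more than $n+cB/\barR$ positions. The rate is therefore at most
\begin{equation}\label{eq:fvcopy}
\Big(\kappa+\delta-c+\frac{c^2B}{n\barR}\Big)\Big(1+\frac\delta2\Big)\frac BL+o(1).
\end{equation}

For $\Gamma$, take $c=\min\{1-\delta,\kappa/2\}$ and $n=\lceil B/(\delta\barR)\rceil$. A window meets at most one packet, so there are at most $M$ descriptions. The first factor in~\eqref{eq:fvcopy} tends to $\max\{\kappa-1,\kappa/2\}$ as $\delta\to0$.

For $\Gamma_{\rm c}$, take $c=1/2$ and $n=\lfloor(1-\delta)B/\barR\rfloor$. Add $\calC_n$ to the codebook, at the cost of one flag bit, to make the code complete. It has at most $e^{n(\barR+\xi)+o(B)}\le M$ words. The first factor in~\eqref{eq:fvcopy} now tends to $\kappa-1/4$. In both cases, comparison with~\eqref{eq:vfcopy} proves the claim.
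\end{IEEEproof}

\begin{remark}\label{rmk:models}
The bound $\Gamma(\kappa)\ge\kappa/(\kappa-1)$ for $D>0$ also holds under the conventions of~\cite{TT}, where the decoder knows $\tau$ and the rate is $\ln M'/\bbE[\tau]$. For $M'=\lfloor M^\kappa\rfloor$ we used only the event $K_I=1$, and the union bound for that event allows $M'$ words of each length.

It remains to bound $\bbE[\tau]$. With $k$ as in~\eqref{eq:vflossy}, let $I$ be the first barrier in $\bbN$ with $k$ payloads. Always $\max I\le4H_0G$, and $\max I\le(k+1)G$ except with probability at most $2H_0/H$. So $\bbE[\max I]\le(k+2)G$. By~\eqref{eq:blocked}, $\bbP(\tau\ge\max I)\le e^{-\delta B/4}$. By~\eqref{eq:long}, values $\tau>3L$ contribute $o(1)$ to the mean. Hence $\bbE[\tau]\le(k+2)G+o(1)$, which only replaces $4\delta$ by $6\delta$ in the bound on $k\delta$.
\end{remark}

\subsection{The Second-Order Bound}
We now place repetitions at infinitely many scales in one source, using a Toeplitz-type construction~\cite{JK}. A repetition of width $h$ in every $N$ symbols costs an FV code about $h^2/N$ per block, since a block boundary seldom falls inside it. A VF code needs an extra index length of order $h$ to raise its mean phrase length above $N$.

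\begin{lemma}\label{lem:fixed}
For binary Hamming distortion, $D\in[0,1/2)$ and $\alpha\in[0,1)$, there is a stationary ergodic source satisfying~\eqref{eq:hyp} and~\eqref{eq:secondlow}.
\end{lemma}
\begin{IEEEproof}
Let $N_1$ be a large integer, $N_{k+1}:=N_k^4$ and $h_k:=\lfloor(N_k\ln N_k)^{1/(2-\alpha)}\rfloor$. Then $h_k\ge\sqrt{N_k}$, and $\sum_kh_k/N_k\to0$ as $N_1\to\infty$. Let $\Theta=(\Theta_k)$ have $\Theta_k$ uniform modulo $N_k$ and $\Theta_{k+1}\equiv\Theta_k\pmod{N_k}$. The \emph{$k$-centers} are the points of $\Theta_k+\frac12+N_k\bbZ$.

The \emph{level} of an integer is the least $k$, if there is one, such that it lies within distance $h_k$ of a $k$-center. Pair it with its mirror image in that center. The image has the same level, because the reflection preserves the $l$-centers for all $l\le k$. Fill $\bbZ$ with independent fair bits, and then copy the left bit of each pair to the right position. The resulting source is a factor of the product of an odometer and a Bernoulli shift. It is therefore stationary and ergodic.

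Let $a_k$ be the number of level-$k$ pairs around one $k$-center. Lower levels occupy at most $4h_k\sum_{l<k}h_l/N_l$ of the $h_k$ positions on either side, so $h_k/2\le a_k\le h_k$. Put $\bar p:=\sum_ka_k/N_k$. Let $p_k(J)$ count the level-$k$ pairs that lie entirely in $J$, and let $p(J):=\sum_kp_k(J)$.

\emph{The probability of a match.} For $D>0$, define $\lambda>0$ by
\begin{equation}
(1-2\bar p)D_1+2\bar pD_2=D,\qquad D_i:=\frac1{1+e^{i\lambda}} .
\end{equation}
With $g(\lambda):=-\ln\frac{1+e^{-\lambda}}2$, put
\begin{equation}
\beta:=2g(\lambda)-g(2\lambda),\qquad R:=g(\lambda)-\lambda D-\beta\bar p .
\end{equation}
Apply Chernoff's bound with parameter $\lambda$. A bit with no partner in $J$ contributes $e^{-g(\lambda)}$, and a pair contributes at most $e^{-g(2\lambda)}$. Hence
\begin{equation}\label{eq:chernoff}
\bbP(z\text{ matches }V_J\mid\Theta)\le e^{-\Phi(J)},\qquad\Phi(J):=|J|R+\beta\big(\bar p|J|-p(J)\big).
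\end{equation}
For $D=0$, the same bound holds with $\beta:=\ln2$ and $R:=(1-\bar p)\ln2$.

If $N_1$ is large, then $0<\beta<2R$. This is clear for $D=0$. For $D>0$, strict concavity of $g$ gives $\beta>0$. As $\bar p\to0$, the difference $2R-\beta$ tends to $\psi(\ln\frac{1-D}D)$, where $\psi(x):=x\tanh(x/2)-\ln\cosh x$. This limit is positive, since $\psi(0)=0$ and, with $t=\tanh(x/2)$,
\begin{equation}
\psi'(x)=(1-t^2)\Big(\frac x2-\frac t{1+t^2}\Big)>0\qquad\text{for }x>0 .
\end{equation}

\emph{The FV length.} Write $r(n):=n^\alpha\ln n$, $p_k:=p_k([1,n])$ and $p:=\sum_kp_k$. Set
\begin{equation}
\epsilon_k:=\frac{2h_k\min\{h_k,n\}}{N_k}\le4r(h_k)\min\Big\{1,\frac n{h_k}\Big\}.
\end{equation}
The sequence $r(h_k)$ grows at least geometrically, and $r(h_k)/h_k$ decays at least geometrically. Splitting the sum according to whether $h_k\le n$ gives $\sum_k\sqrt{\epsilon_k}=O(\sqrt{r(n)})$.

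A pair whose members are $j$ apart lies in $(n-j)^+$ windows, so $0\le na_k/N_k-\bbE[p_k]\le\epsilon_k$. We also have $\mathrm{Var}(p_k)=O(n\epsilon_k)$. Indeed, if $N_k\le n$, the range of $p_k$ has length at most $3h_k$. If $N_k>n$, then $p_k\le\min\{h_k,n\}$ and $\bbE[p_k]\le nh_k/N_k$. By the triangle inequality in $L^2$,
\begin{equation}\label{eq:moments}
0\le n\bar p-\bbE[p]=O(r(n)),\qquad\bbE[(p-n\bar p)^2]=O(n\,r(n)).
\end{equation}
For every FV code, \eqref{eq:chernoff} now gives $\bbE[\ell]\ge H(\phi(V^n)\mid\Theta)\ge\bbE[\Phi([1,n])]\ge nR$.

For the upper bound, first describe the pairs inside the window. If there are any, let $k$ be their highest level. Then $k$ and one $k$-center in the window determine all of them. For $k>1$, a level-$k$ position is farther than $h_{k-1}$ from its center, so $k\le n$. This part of the description takes $O(\ln n)$ nats.

Next cover the $n-2p$ single bits and the $p$ paired bits separately. We use the standard bound that, for $s\le n$ and $y\in[0,1/2]$, the cube $\{0,1\}^s$ is covered by $\exp(s(\ln2-h_{\rm b}(y))+O(\ln n))$ Hamming balls of radius $sy$~\cite[Ch.~12]{CHLL}. Here $h_{\rm b}$ is the binary entropy. For $D>0$ and $x:=p/n$ in a small fixed neighborhood of $\bar p$, use relative radius $D_2$ on the pairs and $(D-2xD_2)/(1-2x)$ on the single bits. This gives a match and takes $n\Psi(x)+O(\ln n)$ nats, where
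\begin{equation}
\Psi(x):=(1-2x)\Big[\ln2-h_{\rm b}\Big(\frac{D-2xD_2}{1-2x}\Big)\Big]+x\big[\ln2-h_{\rm b}(D_2)\big].
\end{equation}
The function $\Psi$ is smooth near $\bar p$. It has $\Psi(\bar p)=R$, because $\ln2-h_{\rm b}(D_i)=g(i\lambda)-i\lambda D_i$. For other values of $x$, send all $n$ bits. For $D=0$, send the $n-p$ free bits, so that $\Psi(x)=(1-x)\ln2$. In every case the length is at most
\begin{equation}
nR+\Psi'(\bar p)(p-n\bar p)+O\big((p-n\bar p)^2/n\big)+O(\ln n).
\end{equation}
As before, the encoder uses the shortest matching description. By~\eqref{eq:moments}, $L^*_\fv(n)=nR+O(r(n))$. This proves~\eqref{eq:hyp} with $R(D)=R$.

\emph{The VF length.} Put $c:=\frac14\min\{\beta,2R-\beta\}$ and $C:=R/c$, and fix a large $k$. The barriers are the intervals of $N_k$ integers between successive $k$-centers. Call a barrier \emph{clean} if no $(k+1)$-center is within distance $CN_k$ of it. Only a fraction $O(N_k^{-3})$ of the barriers are not clean.

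Let $I$ be clean and $J\supseteq I$. If $|J|>CN_k$, then $p(J)\le|J|/2$ gives
\begin{equation}\label{eq:longJ}
\Phi(J)\ge2c|J|\ge N_kR+c|J|.
\end{equation}
Otherwise $J$ contains no pair of level above $k$. It consists of $q\ge1$ whole barriers and two overhangs. Let $x$ and $y$ be the lengths of the overhangs, each truncated at $a_k$. Then $p_k(J)\le(q-1)a_k+x+y$, while $p_l(J)\le a_l(|J|/N_l+1)$ for $l<k$. Therefore
\begin{align}
\Phi(J)&\ge N_kR+(x+y)R+\beta(a_k-x-y)-\beta\sum_{l<k}a_l\nonumber\\
&\ge N_kR+a_k\min\{\beta,2R-\beta\}-o(h_k)\ \ge\ N_kR+(2c-o(1))h_k .\label{eq:shortJ}
\end{align}
The second step minimizes a linear function of $x+y\in[0,2a_k]$.

Suppose that a VF code has $\ln M'\le N_kR+ch_k$. By~\eqref{eq:chernoff}, \eqref{eq:longJ}, \eqref{eq:shortJ} and Lemma~\ref{lem:barrier}, every clean barrier has $K_I\ge2$ with conditional probability at least $1-e^{-ch_k/2}$. It follows that
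\begin{equation}
\frac1{\bar\tau}\ge\frac{1-O(N_k^{-3})}{N_k}>\frac1{N_k+1}.
\end{equation}
Hence $\ln M^*_\vf(N_k+1)>N_kR+ch_k$ for all large $k$, which gives~\eqref{eq:secondlow}.
\end{IEEEproof}

\appendices
\section{Proof of Lemma~\ref{lem:weight}}\label{app:weight}
Let $w_\lambda(v,\hat v):=e^{\lambda(D-d(v,\hat v))}$. The Lagrangian form of the rate-distortion function~\cite{Blahut} is
\begin{equation}
R(P,D)=\sup_{\lambda\ge0}\min_Q\Big[-\sum_vP(v)\ln\sum_{\hat v}Q(\hat v)w_\lambda(v,\hat v)\Big].
\end{equation}
The bracket is linear in $P$ and convex in $Q$. Two applications of the minimax theorem give
\begin{equation}
e^{-\barR}=\inf_{\lambda\ge0}\max_Q\min_v\sum_{\hat v}Q(\hat v)w_\lambda(v,\hat v)=\inf_{\lambda\ge0}\min_P\max_{\hat v}\sum_vP(v)w_\lambda(v,\hat v).
\end{equation}
The value of a matrix game is continuous in its entries. If $D>0$, this value is at least $e^{\lambda D}/|\calV|$ by (A1). The infimum is then attained at a finite $\lambda$, and we take $w=w_\lambda$. If $D=0$, then $w_\lambda$ decreases to the indicator of $\{d=0\}$, which we take as $w$. In both cases an optimal $P$ satisfies~\eqref{eq:weight}, and a match has weight at least one.

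A fixed word of length $n$ therefore matches a sample from $P^n$ with probability at most $e^{-n\barR}$. A complete FV code matches every sample, so $Me^{-n\barR}\ge1$.

\section{Proof of Lemma~\ref{lem:slots}}\label{app:slots}
Choose $m$ so that $|\calC_m|\le\frac12e^{m(\barR+\xi)}$ and $e^{m\xi}\ge2$. Partition $\calV^m$ into cells $F_u$, $u\in\calC_m$, such that $u$ matches every word of $F_u$. With $P$ from Lemma~\ref{lem:weight}, let $\calU$ consist of the words $u$ for which $P^m(F_u)\ge e^{-m(\barR+\xi)}$. Their cells have total probability at least $1/2$. Let $W_u:=P^m(\,\cdot\mid F_u)$, and let $\pi(u)$ be proportional to $P^m(F_u)$ on $\calU$. Then, pointwise,
\begin{equation}
W_u\le e^{m(\barR+\xi)}P^m\qquad\text{and}\qquad\sum_u\pi(u)W_u\le2P^m .
\end{equation}
Both inequalities in~\eqref{eq:slots} follow from $\bbE_{P^m}[w(X,z)]\le e^{-m\barR}$.

\end{document}
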